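\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title{Short Completeness Proofs for Four Learning Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inductive inference, index sets, locking sequences}
\subjclass[2020]{Primary 03D80, 68Q32}

\newtheorem*{MainTheorem}{Main Theorem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\upto}{{\upharpoonright}}
\DeclareMathOperator{\content}{content}

\begin{document}

\begin{abstract}
Beros proved that learnability of a uniformly computably enumerable family is $\Sigma^0_3$-complete for finite learning, $\Sigma^0_4$-complete for learning in the limit, and $\Sigma^0_5$-complete for both behaviorally correct and anomalous learning. We give short, self-contained proofs of all four results. The lower bounds come from one reduction, applied to families that are defined by explicit formulas. The upper bounds come from locking sequences, as does Beros's theorem that $\Delta^0_2$ enumerations suffice to test behaviorally correct learnability.
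\end{abstract}

\maketitle

In the model of Gold~\cite{gold}, a machine reads an enumeration of a computably enumerable (c.e.) set and guesses codes for that set. Different demands on the guesses give different notions of learning. TxtFin-learning requires the first guess to be right. TxtEx-learning requires convergence to one right guess. TxtBC-learning requires almost all guesses to be right, and TxtEx$^*$-learning requires convergence to one guess that makes only finitely many errors.

Beros asked how hard it is to tell, from a code for a uniformly c.e.\ (u.c.e.) family, whether some machine learns all of its members. Writing FINL, EXL, BCL and EXL$^*$ for the four index sets, his answer is as follows.

\begin{MainTheorem}[Beros~\cite{beros}]
FINL is $\Sigma^0_3$-complete, EXL is $\Sigma^0_4$-complete, and BCL and EXL$^*$ are $\Sigma^0_5$-complete.
\end{MainTheorem}

The proof in~\cite{beros} has a separate stage construction for each lower bound. The two at level five diagonalize against learners and are assembled using a normal form with unique witnesses. The upper bound for BCL rests on a further construction, with injury, of a $\Delta^0_2$ enumeration.

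Our proof needs none of these five constructions. To show $\Sigma^0_{n+2}$-hardness, it is enough to turn a $\Sigma^0_n$ set $A$ into a family that is learnable if $A$ is cofinite, and is learnable only if $A$ is $\Delta^0_n$. This removes two quantifiers from the problem, and the families can then simply be written down. The only tools beyond basic computability theory are the locking sequence lemma of Blum and Blum~\cite{bb} and a marker argument of Rogers~\cite{rogers}. Both are short, and we prove both.

Some of the ingredients have appeared before. Tagging subfamilies and repairing a learner on finitely many of them is taken from~\cite{beros}. Sterkenburg~\cite{sterkenburg} used the index set of the computable sets to classify a computable form of PAC learning. The learners in our upper bounds are adapted from known normal forms, which are credited where they occur. Our contribution is the common reduction, the families used for the two $\Sigma^0_5$ lower bounds, and the observation that those normal forms give the upper bounds directly.

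\section{Preliminaries}

Our computability notation follows Soare~\cite{soare}. The number $e$ codes the u.c.e.\ family of columns $W_e^{[i]}=\{y:\langle i,y\rangle\in W_e\}$, in which repetitions are allowed. We write $A=^*B$ if $A\triangle B$ is finite, and $A\oplus B=\{2y:y\in A\}\cup\{2y+1:y\in B\}$. The set of finite strings over $L$ is $L^{<\omega}$, concatenation is written $\sigma\tau$, and $\content(\sigma)$ is the set of entries of $\sigma$. The order $<$ on strings compares their code numbers, so each string has finitely many predecessors.

An \emph{enumeration} of $L$ is a function $f:\N\to\N$ with range $L$. A \emph{learner} is a computable map from strings to codes of c.e.\ sets, called its \emph{hypotheses}. A TxtFin-learner may also output~`?'.

\begin{Definition}[see~\cite{jors}]
A learner $M$ \emph{identifies} an enumeration $f$ of $L$ in the sense of
\begin{enumerate}
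\item TxtFin, if some $M(f\upto t)$ differs from ?, and the first such value codes $L$;
\item TxtEx, if $h=\lim_t M(f\upto t)$ exists and $W_h=L$;
\item TxtBC, if $W_{M(f\upto t)}=L$ for almost all $t$;
\item TxtEx$^*$, if $h=\lim_t M(f\upto t)$ exists and $W_h=^*L$.
\end{enumerate}
It \emph{learns} a set if it identifies all enumerations of that set, and learns a family if it learns each member. FINL, EXL, BCL and EXL$^*$ consist of the codes of the u.c.e.\ families that are learnable in these four senses.
\end{Definition}

The empty set has no enumeration, so only the nonempty members of a family matter.

We take all learners to be total, and TxtFin-learners to repeat their first hypothesis forever. A partial learner $M$ can be put in this form without losing any enumeration that it identifies. For TxtBC, on input $\sigma$ output a program that waits for $M(\sigma)$ and then enumerates $W_{M(\sigma)}$. For TxtEx and TxtEx$^*$, use the longest initial segment of $\sigma$ on which $M$ halts within $|\sigma|$ steps, or output $0$ if there is none. For TxtFin, spend $|\sigma|$ steps running $M$ on the successive initial segments of $\sigma$, and output the first hypothesis found, or else~?. Totality is a $\Pi^0_2$ property of an index, so quantifying over total learners will not affect our complexity counts.

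For the three criteria other than TxtFin we use a common vocabulary. A code $h$ is \emph{correct} for $L$ if $W_h=L$, except that for TxtEx$^*$ we ask only for $W_h=^*L$. We write $h\sim h'$ if $h=h'$, except that for TxtBC we ask only for $W_h=W_{h'}$.

\begin{Definition}
A string $\sigma$ is \emph{stable} for $M$ on $L$ if $\sigma\in L^{<\omega}$ and $M(\sigma\tau)\sim M(\sigma)$ for all $\tau\in L^{<\omega}$.
\end{Definition}

Uniformly in indices for $M$ and $L$, stability is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition for TxtEx and TxtEx$^*$. For TxtBC it is $\Pi^0_2$.

\begin{Lemma}[after Blum and Blum~\cite{bb}]\label{lock}
Fix one of the criteria TxtEx, TxtBC and TxtEx$^*$. If $M$ identifies every $\Delta^0_2$ enumeration of a nonempty c.e.\ set $L$, then
\begin{itemize}
\item[(S1)] some string is stable for $M$ on $L$;
\item[(S2)] for each $\sigma\in L^{<\omega}$ there is $\tau\in L^{<\omega}$ with $M(\sigma\tau)$ correct for $L$;
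\item[(S3)] $M(\sigma)$ is correct for $L$ whenever $\sigma$ is stable for $M$ on $L$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $g$ be a computable enumeration of $L$. For (S2), run $M$ on $\sigma$ followed by $g$. Statement (S3) is immediate from (S2).

Suppose (S1) fails. Then each $\sigma\in L^{<\omega}$ has a $\tau\in L^{<\omega}$ with $M(\sigma\tau)\not\sim M(\sigma)$. This is a $\Sigma^0_2$ condition, so $\emptyset'$ can find such a string $\tau_\sigma$. Let $\sigma_0$ be empty and $\sigma_{s+1}=\sigma_s\,\tau_{\sigma_s}\,g(s)$. Then $\bigcup_s\sigma_s$ is a $\Delta^0_2$ enumeration of $L$ that $M$ does not identify.
\end{proof}

Stable strings provide tell-tale sets in the sense of Angluin~\cite{angluin}.

\begin{Corollary}\label{tell}
Suppose $M$ learns the nonempty c.e.\ sets $L$ and $L'$, the string $\sigma$ is stable for $M$ on $L$, and $\content(\sigma)\subseteq L'\subseteq L$. Then $L'=L$ for TxtEx and TxtBC, and $L'=^*L$ for TxtEx$^*$.
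\end{Corollary}

\begin{proof}
The string $\sigma$ is also stable on $L'$, so by (S3), $M(\sigma)$ is correct for both sets.
\end{proof}

The second classical fact is the relativized form of the proof that the index set of the computable sets is $\Sigma^0_3$-hard; see also~\cite[\S IV.3]{soare}.

\begin{Lemma}[Rogers~\cite{rogers}]\label{marker}
Let $n\geq1$ and let $P$ be a $\Sigma^0_{n+2}$ predicate. From $e$ one can compute an index of a $\Sigma^0_n$ set $A$ that is cofinite if $P(e)$ holds, and is not $\Delta^0_n$ otherwise.
\end{Lemma}

\begin{proof}
Let $X=\emptyset^{(n-1)}$, and write $P(e)$ as $(\exists k)(\forall y)(\exists z)R(e,k,y,z)$ with $R\leq_T X$. Thus $P(e)$ holds exactly when one of the sets $Z_k=\{v:(\forall y<v)(\exists z)R(e,k,y,z)\}$ is infinite. Using $X$, enumerate $X'$ and all the $Z_k$, one element at a time. Let $a_0<a_1<\cdots$ list the numbers not yet put into $A$. Whenever $k$ enters $X'$ or a new element enters $Z_k$, put the current $a_k$ into $A$. This makes $A$ c.e.\ in $X$, uniformly in $e$.

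If $A$ is coinfinite, every $a_k$ reaches a final value, so every $Z_k$ is finite. Hence $P(e)$ implies that $A$ is cofinite. If $P(e)$ fails, every $a_k$ changes only finitely often. Given $k$, the oracle $A\oplus X$ can then find a stage at which the current $a_0,\dots,a_k$ all lie outside the final set $A$, and $k$ cannot enter $X'$ after that stage. So $X'\leq_T A\oplus X$, and therefore $A\not\leq_T X$.
\end{proof}

Taking $n=1$ and adding $0$ to each set, we see that for every $\Sigma^0_3$ set $A$ there are uniformly c.e.\ nonempty sets $V_x$, obtained effectively from an index for $A$, with
\begin{equation}\label{cof}
x\in A\iff V_x\text{ is cofinite}.
\end{equation}

All four lower bounds are instances of the next lemma. A sequence of learners $(M_x)$ is \emph{computable} if $M_x(\sigma)$ is a computable function of $x$ and $\sigma$.

\begin{Lemma}\label{reduce}
Fix one of the four criteria and $n\geq1$. Suppose that from $x$ and an index of a $\Sigma^0_n$ set $A$ we can compute a code for a u.c.e.\ family $\F_x$ of nonempty sets, in such a way that
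\begin{itemize}
\item[(a)] there is a computable sequence $(N_x)$ such that $N_x$ learns $\F_x$ for all $x\in A$;
\item[(b)] $\F_x$ is learnable for each $x\notin A$;
\item[(c)] if there is a computable sequence $(M_x)$ such that $M_x$ learns $\F_x$ for all $x$, then $A$ is $\Delta^0_n$.
\end{itemize}
Then the index set of the criterion is $\Sigma^0_{n+2}$-hard.
\end{Lemma}

\begin{proof}
Given a $\Sigma^0_{n+2}$ predicate $P$ and a number $e$, take $A$ from Lemma~\ref{marker} and compute a code for
\[
\mathcal G=\bigl\{\{\langle x,y\rangle:y\in L\}:x\in\N,\ L\in\F_x\bigr\}.
\]
The tag $x$ can be read from the first datum, and it can be attached to or removed from data and hypotheses by fixed computable maps. So $\mathcal G$ is learnable if and only if there is a computable sequence $(M_x)$ with $M_x$ learning $\F_x$ for all $x$.

If $P(e)$ holds, then $A$ is cofinite. We get such a sequence from (a) by replacing the finitely many $N_x$ with $x\notin A$ by learners from (b). If $P(e)$ fails, then $A$ is not $\Delta^0_n$, and by (c) there is no such sequence.
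\end{proof}

\section{TxtFin-Learning}

\begin{Theorem}
FINL is $\Sigma^0_3$.
\end{Theorem}

\begin{proof}
We claim that a u.c.e.\ family $\{L_i\}$ is TxtFin-learnable if and only if there is a c.e.\ set $R$ of pairs $(\sigma,h)$ such that, for every nonempty $L_i$,
\begin{enumerate}
\item some $(\sigma,h)\in R$ has $\content(\sigma)\subseteq L_i$, and
\item every $(\sigma,h)\in R$ with $\content(\sigma)\subseteq L_i$ has $W_h=L_i$.
\end{enumerate}
Given a learner $M$, take $R=\{(\sigma,M(\sigma)):M(\sigma)\neq{?}\}$. Clause (2) holds because every string over $L_i$ begins an enumeration of $L_i$, and $M$ never changes its hypothesis. Given $R$, enumerate it while reading the data, and output $h$ for the first pair $(\sigma,h)$ found with $\content(\sigma)$ contained in the data. This proves the claim. The condition on $R$, including the quantifier over $i$, is $\Pi^0_2$.
\end{proof}

\begin{Theorem}
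FINL is $\Sigma^0_3$-hard.
\end{Theorem}

\begin{proof}
We apply Lemma~\ref{reduce} with $n=1$. For a c.e.\ set $A$, let
\[
\F_x=\begin{cases}
\{\{0,1\},\{0,2\}\}&\text{if }x\in A,\\
\{\{0\}\}&\text{if }x\notin A.
\end{cases}
\]
To enumerate $\F_x$, start with two copies of $\{0\}$ and enlarge them if $x$ enters $A$.

(a) Wait for $1$ or $2$ to appear, and name the corresponding set.

(b) The family has one member.

(c) If $x\notin A$, then $M_x$ makes a hypothesis on some string of zeros. If $x\in A$, it cannot, since such a string begins enumerations of both members. So the complement of $A$ is c.e., and $A$ is computable.
\end{proof}

\section{TxtEx-Learning}

For the upper bound we search for the least stable string, as in the normal forms of Blum and Blum~\cite{bb} and Fulk~\cite{fulk}.

\begin{Lemma}\label{exchar}
Fix the criterion TxtEx or TxtEx$^*$. A family of c.e.\ sets is learnable if and only if some $M$ satisfies \textup{(S1)} and \textup{(S3)} for every nonempty member $L$.
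\end{Lemma}

\begin{proof}
Necessity follows from Lemma~\ref{lock}. Conversely, on an input of length $t$ and content $D$, let $S$ be the finite set of strings over $D$ of length at most $t$. Output $M(\sigma)$ for the least $\sigma\in S$ such that $M(\sigma\tau)=M(\sigma)$ for all $\tau\in S$, or $0$ if there is none.

Along an enumeration of a member $L$, the sets $S$ increase to $L^{<\omega}$. The least stable string $\alpha$ eventually always passes the test, and each of the finitely many smaller strings over $L$ eventually always fails it. So the output converges to $M(\alpha)$, which is correct by (S3).
\end{proof}

\begin{Theorem}
EXL is $\Sigma^0_4$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{exchar}, a u.c.e.\ family $\{L_i\}$ is learnable if and only if
\begin{equation}\label{exformula}
(\exists M)(\forall i)\bigl(L_i\neq\emptyset\rightarrow\text{(S1) and (S3) hold for $M$ and $L_i$}\bigr).
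\end{equation}
For TxtEx, (S1) is $\Sigma^0_2$ and (S3) is $\Pi^0_2$, so this formula is $\Sigma^0_4$.
\end{proof}

The pairs of intervals in the next proof are essentially those of~\cite[Example~1.8]{beros}. With Lemma~\ref{reduce}, they can be used as they stand.

\begin{Theorem}
EXL is $\Sigma^0_4$-hard.
\end{Theorem}

\begin{proof}
We apply Lemma~\ref{reduce} with $n=2$. For a $\Sigma^0_2$ set $A$, write $x\notin A$ as $(\forall y)(\exists z)R(x,y,z)$ with $R$ computable, and let
\[
H_x=\{v:(\forall y<v)(\exists z)R(x,y,z)\},\qquad \F_x=\{H_x,\N\}.
\]
The set $H_x$ contains $0$. It is finite if $x\in A$, and equals $\N$ otherwise.

(a) Let $N_x(\sigma)$ be a fixed code for $H_x$ if all entries of $\sigma$ are enumerated into $H_x$ within $|\sigma|$ steps, and a fixed code for $\N$ otherwise. This learns both sets when $H_x$ is finite.

(b) The family has one member.

(c) Using $\emptyset'$, find a string $\sigma$ that is stable for $M_x$ on $\N$. By Corollary~\ref{tell}, $H_x=\N$ if and only if $\content(\sigma)\subseteq H_x$, and $\emptyset'$ can decide the latter. So $A$ is $\Delta^0_2$.
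\end{proof}

\section{TxtBC-Learning}

For TxtBC, stability is only $\Pi^0_2$, so the search in Lemma~\ref{exchar} is not available. Instead, one hypothesis can take all the candidate strings into account. We adapt this device from the simulations of TxtBC-learners by partially set-driven ones, which see only the content and length of their input; see~\cite{ccjs,kss,dk}. The point here is that it needs nothing from $M$ beyond (S1) and (S2).

\begin{Lemma}\label{bcchar}
A family of c.e.\ sets is TxtBC-learnable if and only if some $M$ satisfies \textup{(S1)} and \textup{(S2)} for every nonempty member $L$.
\end{Lemma}

\begin{proof}
Necessity follows from Lemma~\ref{lock}. Conversely, given an input, define the finite set $S$ as in Lemma~\ref{exchar}. For $\sigma\in S$ put
\[
I_\sigma=\bigcap_{\tau\in S}W_{M(\sigma\tau)},\qquad U_\sigma=\bigcup_{\tau\in S}W_{M(\sigma\tau)},
\]
and output a code for the c.e.\ set
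\[
H=\bigcup_{\sigma\in S}\Bigl(I_\sigma\cap\bigcap_{\rho\in S,\ \rho\leq\sigma}U_\rho\Bigr).
\]

Consider an enumeration of a member $L$, and let $\alpha$ be stable for $M$ on $L$. By (S2), each of the finitely many $\rho\leq\alpha$ in $L^{<\omega}$ has a $\tau_\rho\in L^{<\omega}$ with $W_{M(\rho\tau_\rho)}=L$. From some point on, $S$ contains $\alpha$ and all these $\tau_\rho$. Then $I_\rho\subseteq L\subseteq U_\rho$ for all $\rho\leq\alpha$ in $S$, and stability gives $I_\alpha=U_\alpha=L$.

The term of $H$ indexed by $\alpha$ therefore equals $L$. A term with $\sigma<\alpha$ is contained in $I_\sigma\subseteq L$, and a term with $\sigma>\alpha$ is contained in $U_\alpha=L$. So $H=L$.
\end{proof}

Lemmas~\ref{lock} and~\ref{bcchar} together give Beros's theorem on $\Delta^0_2$ enumerations~\cite[Theorem~4.1]{beros}, without the assumption that the family is u.c.e.

\begin{Corollary}
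If a family of c.e.\ sets is not TxtBC-learnable, then every learner fails to TxtBC-identify some $\Delta^0_2$ enumeration of one of its members. \qed
\end{Corollary}

\begin{Theorem}
BCL is $\Sigma^0_5$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{bcchar}, BCL is defined by \eqref{exformula} with (S2) in place of (S3). For TxtBC, (S1) is $\Sigma^0_3$ and (S2) is $\Pi^0_4$, so the formula is $\Sigma^0_5$.
\end{proof}

For the lower bound, we arrange that a stable string bounds the greatest number missing from $V_x$, whenever there is such a number.

\begin{Theorem}
BCL is $\Sigma^0_5$-hard.
\end{Theorem}

\begin{proof}
We apply Lemma~\ref{reduce} with $n=3$. Let $A$ be $\Sigma^0_3$, fix $x$, and let $V=V_x$ be as in \eqref{cof}. For each $j$, define the c.e.\ set
\[
V^j=V\cup\{y>j:\text{every $z$ with $j<z<y$ is in $V$}\}.
\]
This is $V$ together with its least non-element above $j$. If there is no such non-element, then $V^j=V$. Let $\F_x=\{L,L_0,L_1,\dots\}$, where
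\[
L=\N\oplus V,\qquad L_j=\bigl(V\cup[0,j)\bigr)\oplus V^j.
\]
These sets are c.e.\ uniformly in $x$ and $j$. All of them contain $B=V\oplus V$, and each $L_j\setminus B$ is finite.

(a) Let $N_x(\sigma)$ code $B\cup\content(\sigma)$. This learner TxtBC-learns every set obtained by adding finitely many numbers to $B$. If $x\in A$, then $B$ is cofinite, so every member of $\F_x$ is such a set.

(b) Suppose $V$ is coinfinite. Then $V^j\neq V$, and hence $L_j\not\subseteq L$, for every $j$. On input $\sigma$, output a program that enumerates $B\cup\content(\sigma)$, and also enumerates $L$ if it ever finds that $\content(\sigma)\subseteq L$. On an enumeration of $L$, every hypothesis codes $L$. On an enumeration of $L_j$, the data eventually include all of $L_j\setminus B$, and so include a number outside $L$. From then on every hypothesis codes $L_j$.

(c) Using $\emptyset''$, find a string $\sigma$ that is stable for $M_x$ on $L$, and take $k$ greater than all its entries. Suppose that $V$ has a greatest non-element $j$, and that $j\geq k$. Then $V^j=V$ and $V\cup[0,j)=\N\setminus\{j\}$, so
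\[
\content(\sigma)\subseteq L\setminus\{2j\}=L_j\subsetneq L.
\]
This contradicts Corollary~\ref{tell}. Hence $V$ is cofinite if and only if $[k,\infty)\subseteq V$. The latter condition is $\Pi^0_2$, so $\emptyset''$ can decide it. Thus $A$ is $\Delta^0_3$.
\end{proof}

\section{TxtEx$^*$-Learning}

\begin{Theorem}
EXL$^*$ is $\Sigma^0_5$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{exchar}, formula \eqref{exformula} applies. Condition (S1) is still $\Sigma^0_2$. Correctness is now $\Sigma^0_3$, so (S3) is $\Pi^0_4$ and the formula is $\Sigma^0_5$.
\end{proof}

The last lower bound uses finite families. These are always learnable, but a learner cannot in general be computed from codes for the members, a phenomenon studied in~\cite{osw,bcj}.

\begin{Theorem}
EXL$^*$ is $\Sigma^0_5$-hard.
\end{Theorem}

\begin{proof}
We apply Lemma~\ref{reduce} with $n=3$. For a $\Sigma^0_3$ set $A$, take $V_x$ as in \eqref{cof} and let
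\[
\F_x=\{\N\}\cup\{V_x\cup W_m^{[x]}:m\leq x\}.
\]

(a) If $x\in A$, every member is cofinite, so it suffices to output a fixed code for $\N$.

(b) Since $\F_x$ is finite, there is a finite set $E$ whose intersections with distinct members are distinct. On input $\sigma$, output a fixed code for the member $L$ with $L\cap E=\content(\sigma)\cap E$, or $0$ if there is none.

(c) Let $\alpha_x$ be the least string that is stable for $M_x$ on $\N$, and consider the finite set
\[
T_x=\bigcup_{\sigma\leq\alpha_x}\content(\sigma).
\]
The relation $\sigma\leq\alpha_x$ is c.e., since it is equivalent to
\[
(\forall\rho<\sigma)(\exists\tau)\bigl(M_x(\rho\tau)\neq M_x(\rho)\bigr).
\]
So there is a single $m$ with $W_m^{[x]}=T_x$ for all $x$. For $x\geq m$, the set $V_x\cup T_x$ belongs to $\F_x$ and contains $\content(\alpha_x)$. Corollary~\ref{tell} gives $V_x\cup T_x=^*\N$, so $V_x$ is cofinite and $x\in A$. Thus $A$ is cofinite, and in particular $\Delta^0_3$.
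\end{proof}

\section{Conclusion}

The four upper bounds and four lower bounds prove the Main Theorem. They also show that the hardness has the same source in each case. Every family $\F_x$ above is learnable, so their tagged union can fail to be learnable only because the individual learners cannot be chosen computably. To obtain a lower bound for another criterion that respects tagging, it is enough to find families satisfying the three conditions of Lemma~\ref{reduce}.

\end{document}
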